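\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Bandits with Switching Costs and Finite-State Losses:\\ $T^{5/8}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multi-armed bandit problem with a unit switching cost when the
losses come from an unknown hidden Markov model with a bounded number of
states. The minimax regret is known to be $\widetilde\Theta(\sqrt T)$ for
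i.i.d.\ losses and $\widetilde\Theta(T^{2/3})$ for arbitrary losses, where the
lower bound comes from the multi-scale random walk of Dekel, Ding, Koren and
Peres. We prove that finite-state losses have a rate of their own: for every
fixed number of actions $k\ge2$ and of states per action $n\ge4$, the minimax
regret is $\widetilde\Theta(T^{5/8})$. No assumption is made on mixing or on the
dependence between actions.

The lower bound uses a stationary Markov chain with two actions, binary losses
and eight states in total. Three bits of memory therefore suffice to separate
bandit feedback from full feedback polynomially. The upper bound shows that no
fixed number of further states raises the exponent. It rests on a nonlinear
estimator that compares two actions with one switch, is unbiased on every loss
sequence, and has polynomially small variance when the two actions have similar
losses and one of them is finite-state.
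\end{abstract}

\section{Introduction}

In the multi-armed bandit problem with switching costs, an adversary fixes
losses $L_t(i)\in[0,1]$ for all rounds $t\in[T]$ and actions $i\in[k]$, possibly
at random. On round $t$ the player picks an action $X_t$ and sees only
$L_t(X_t)$. Let $M$ be the number of rounds $t\ge2$ with $X_t\ne X_{t-1}$. If a
switch costs $c$, the player's \emph{regret} is
\[
R_c~=~\sum_{t=1}^T L_t(X_t)+cM-\min_{i\in[k]}\sum_{t=1}^T L_t(i)~.
\]
The standard case is $c=1$.

Two extremes of this game are well understood; we quote the rates for constant
$k$. With i.i.d.\ losses the player needs very few switches, and the minimax
regret is $\widetilde\Theta(\sqrt T)$ \citep{CDS13}. With arbitrary losses,
playing in batches gives $O(T^{2/3})$ \citep{ADT12}. \citet{CDS13} matched this
rate using an unbounded random walk, and \citet{DDKP14} proved an
$\Omega(T^{2/3}/\log T)$ bound for losses in $[0,1]$. Recently \citet{Gan26}
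showed that the exact order is $(T/\log T)^{2/3}$. With full feedback the regret
is $\Theta(\sqrt T)$ even for arbitrary losses \citep{KV05}.

The hard instance of \citet{DDKP14} is an elaborate object. Their multi-scale
random walk fluctuates on every dyadic time scale, and it is generated by
carrying about $\log T$ real numbers from one round to the next. Without
switching costs, by contrast, i.i.d.\ coin tosses are already as hard as any
adversary \citep{ACFS02}. Dekel et al.\ explain why two simpler processes, the
i.i.d.\ sequence and the ordinary random walk, cannot replace theirs. We ask how
far their construction can be simplified: how much regret can be forced by a
\emph{finite Markov chain}?

The question also matters to the player. Suppose that the actions are servers
whose delays depend on a common, unobserved state of the network. Such losses
are far from i.i.d., but a hidden Markov model with a few states may describe
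them well. One would like to know whether this knowledge alone reduces the
regret.

\begin{definition}[\emph{$n$-state process, $n$-state adversary}]\label{def:state}
A process $Y_1,Y_2,\ldots$ with values in $[-1,1]$ is an $n$-state process if
there are random states $S_0,S_1,\ldots\in[n]$ such that the law of $(Y_t,S_t)$
given $(Y_{1:t-1},S_{0:t-1})$ depends only on $S_{t-1}$, and not on $t$. Its
transition matrix is that of the Markov chain $(S_t)$. An adversary is an
$n$-state adversary if $L_1(i),L_2(i),\ldots$ is an $n$-state process for each
action $i$.
\end{definition}

The definition covers every $n$-state hidden Markov model that emits loss
vectors. It is more general, since it leaves the dependence between actions
unrestricted. The chains may be periodic or reducible, and their parameters may
depend on $T$. Let $V_n(k,T)$ be the minimax value of $\E[R_1]$ against
$n$-state adversaries, for a player who knows only $n$, $k$ and $T$. Any fixed
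loss sequence can be produced with $T$ states, so as $n$ grows this class passes
from the i.i.d.\ problem to the adversarial one.

Markovian losses have been studied as restless bandits \citep{ORAM12} and as
regime switching bandits \citep{ZXCG21}. Those works compete with dynamic
policies, do not charge for switches, and give bounds that depend on the mixing
properties of the chain. For constant $n$ and $k$, the best bounds on $V_n(k,T)$
that we know of are the inherited ones, $\Omega(\sqrt T)$ and
$O((T/\log T)^{2/3})$.

\subsection{Our Results}

We show that neither of these exponents is the right one.

\begin{theorem}\label{thm:main}
For every $n\ge4$ there is a constant $C_n$ such that, for all $k\ge2$ and
$T\ge3$,
\[
2^{-15}\,T^{5/8}~\le~V_n(k,T)~\le~C_n\,k^{3/8}\,T^{5/8}(\log T)^{2n+1}~.
\]
For $k=2$, the lower bound holds against a pair of explicit stationary Markov
chains with eight states, each state determining a loss vector in $\{0,1\}^2$.
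\end{theorem}

Thus the polynomial gap between bandit and full feedback found by
\citet{DDKP14} survives when the multi-scale random walk is replaced by three
bits of memory. Their exponent does not survive: forcing any exponent above
$5/8$ takes a number of states that tends to infinity with $T$. We also
determine the dependence on the switching cost, and show that a player limited
to $S$ switches in expectation has regret $\widetilde\Theta(T/S^{3/5})$, in the
range relevant to Theorem~\ref{thm:main}. The dependence on $k$ and $n$ is not
determined here, and our $C_n$ grows very quickly.

The lower bound follows the plan of \citet{DDKP14}, which charges information to
switches. One difficulty is new. Our two actions sometimes disagree by a
constant for many consecutive rounds, and a player who notices this can beat the
best fixed action. The construction has to make this unprofitable. The upper
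bound turns the same observation around. If the actions often disagree, the
player profits by means of the loss-triggered detours of \citet{Gan26}. If they
mostly agree, our estimator compares them accurately.

Section~\ref{sec:chain} describes the chain and Section~\ref{sec:analysis}
analyzes it. Section~\ref{sec:process} develops the structure of general
finite-state processes, Section~\ref{sec:upper} proves the upper bound, and
Section~\ref{sec:ext} gives the extensions. We carry a general cost $c\in[1,T]$
through the proofs. The notation $O_n(\cdot)$ hides constants that depend only
on $n$.

\section{Constructing the Markov Chain}\label{sec:chain}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} horizon $T$, switching cost $c\in[1,T]$.
\begin{enumerate}
\item Set $q=\frac1{16}(c/T)^{1/8}$, $\delta=q^2$, $\nu=16q/c$ and $\eps=q\delta$.
\item Draw $\chi\in\{1,2\}$ and a \emph{regime} $\sigma\in\{+1,-1\}$, uniformly
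and independently.
\item Divide time into \emph{epochs}. Round $1$ starts an epoch, and each later
round starts a new one independently with probability $\nu$.
\item At the start of each epoch, draw a loss vector as follows and use it on
every round of the epoch.
\begin{itemize}
\item \emph{Ordinary epoch} (probability $1-2q$): draw one bit with mean
$\frac12+\frac\sigma4$ and give it to both actions.
\item \emph{Decoy epoch} (probability $q$): give the actions independent fair
bits.
\item \emph{Flip epoch} (probability $q$): give the actions independent bits,
with mean $\frac12-\delta$ for $\chi$ and mean $\frac12$ for the other action.
Replace $\sigma$ by $-\sigma$.
\end{itemize}
\end{enumerate}
\end{minipage}}
\caption{An eight-state adversary for two actions.}\label{fig:chain}
\end{figure}

The adversary is given in Figure~\ref{fig:chain}. For either value of $\chi$,
the regime and the current loss vector form a time-homogeneous Markov chain with
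eight states. This chain is stationary, because the regime is uniform at the
start of every epoch. The regime and the loss of a single action also form a
stationary Markov chain, so this is a $4$-state adversary in the sense of
Definition~\ref{def:state}. Action $\chi$ is better by $\eps$ per round in
expectation.

Here is an informal account of the design, for $c=1$. All of the advantage of
$\chi$ is placed in the flip epochs. To a player who stays on $\chi$, a flip
epoch looks slightly more like the low regime than the high one. This merely
lengthens the apparent low periods and shortens the high ones. As the periods
have random lengths of order $1/q$ epochs, staying yields only about
$q^3\delta^2$ units of information per epoch.

A switch inside a flip epoch yields about $\delta^2$ units. However, the
ordinary epochs are noisy, so a flip can be recognized only after it is over,
and a switch lands in one with probability $O(q)$. Epochs last about $1/(16q)$
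rounds, which is just short enough that searching for a disagreement does not
repay the switch. A player with $\eps T$ switches thus collects information of
order $q^4\delta^2T+q^2\delta^3T$. The largest gap $\eps=q\delta$ that keeps
this bounded is of order $T^{-3/8}$.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:lower}
For $1\le c\le T$, every player has $\E[R_c]\ge2^{-15}c^{3/8}T^{5/8}$ against
the adversary of Figure~\ref{fig:chain}.
\end{theorem}

By conditioning on the player's coins, we may assume that the player is
deterministic. Call the partition into epochs the \emph{clock}. For
$i\in\{1,2\}$, let $\Q_i$ be the joint law of the clock and the player's
observations given $\chi=i$. Let $\Q_0$ be the same law when flip epochs use two
fair bits. We will use that $q\le1/16$ and $\delta\le1/256$. We will also use
that, given the clock and all earlier epochs, the first bit seen in an epoch
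takes each value with probability at least $1/4$.

\subsection{Little Information Without Switching}

Revealing the regime to the player would expose the flip epochs and give away
far too much. We therefore first rewrite $\Q_i$ in terms of a different hidden
chain, and reveal that one. The rewriting is a change of basis, a classical
source of non-identifiability in hidden Markov models \citep{BK57,Gil59}. Here
the basis depends on the player's current action.

\begin{lemma}\label{lem:kl}
For $i\in\{1,2\}$,
$\;\KL(\Q_0\|\Q_i)\le2^{16}q\delta^2\big(1+q^2\nu T+\E_{\Q_0}[M]\big)$.
\end{lemma}

\begin{proof}
The clock has the same law under both measures. Condition on it, and let $E$ be
the number of epochs. Given the earlier observations, the player reads the bit
of one specified action in epoch $e$, and depending on its value may also read
the other. The possible \emph{outcomes} $o$ therefore partition $\{0,1\}^2$ into
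at most four sets. Let $A^i(o)$ be the $2\times2$ matrix whose
$(\sigma,\sigma')$ entry is the probability that an epoch entered in regime
$\sigma$ has its loss vector in $o$ and is left in regime $\sigma'$. With
$v=(\frac12,\frac12)$,
\[
\Q_i(o_1,\ldots,o_E)=v\,A^i(o_1)\cdots A^i(o_E)\,\one~.
\]
Decoy and flip epochs make every entry of $A^0(o)$ at least $q/4$. The entries
of $A^i(o)-A^0(o)$ are at most $q\delta$ in absolute value.

Order the regimes as $(+1,-1)$. Put $\kappa=(1-2q)/2$ and
$g=q\delta/\kappa\le3q\delta$, and let
\[
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
U=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\quad G=\Id+gU~.
\]
Since $U^2=0$ and $U\one=0$, we have $G^{-1}=\Id-gU$ and $G\one=\one$.
Multiplying out gives $G^{-1}ZG=Z+2gF+2g^2U$ and $G^{-1}FG=F+2gU$. If $o$
records only that the bit of action $i$ equals $(1+s)/2$, where $s=\pm1$, then
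\[
2A^0(o)=(1-q)\Id+qF+s\kappa Z~,\qquad
2A^i(o)=(1-q)\Id+qF+s\kappa(Z-2gF)~.
\]
For such an outcome the first-order perturbation cancels:
\begin{equation}\label{eq:cancel}
G^{-1}A^i(o)\,G~=~A^0(o)+qg(1-s\delta)\,U~.
\end{equation}

Let $G_e=G$ if the first action of epoch $e$ is $i$, and $G_e=\Id$ otherwise.
Set $G_{E+1}=G_E$. Then $G_{e+1}$ is determined by $o_{1:e}$. With
$\tilde A_e(o_e)=G_e^{-1}A^i(o_e)G_{e+1}$, we have
\begin{equation}\label{eq:gauge}
\Q_i(o_1,\ldots,o_E)=(vG_1)\,\tilde A_e(o_1)\big|_{e=1}\cdots\tilde A_E(o_E)\,\one~,
\qquad \sum_o\tilde A_e(o)\one=\one~.
\end{equation}
Call an outcome \emph{switching} if under it the player changes action inside
the epoch or on entering the next one. For a non-switching outcome, either
$\tilde A_e(o)=A^0(o)$ or \eqref{eq:cancel} applies, so the two matrices differ
entrywise by at most $4q^2\delta$. For any outcome they differ entrywise by at
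most $q\delta+4g+4g^2\le16q\delta$. In particular, every entry of
$\tilde A_e(o)$ is at least $q/8$.

It follows that $vG_1$ and the kernels $\tilde A_e$ define a probability law on
sequences $(\sigma_0,o_1,\sigma_1,\ldots,o_E,\sigma_E)$. By \eqref{eq:gauge},
its outcomes have law $\Q_i$. We compare it with the law defined by $v$ and
$A^0$, using the chain rule and the inequality
$\KL(p\|p')\le\sum(p-p')^2/p'$.

The initial state contributes at most $8g^2\le72q^2\delta^2$. In each epoch, the
non-switching outcomes account for at most four terms, with total at most
$4(4q^2\delta)^2/(q/8)=2^9q^3\delta^2$. The switching outcomes, if there are
any, account for at most eight terms, with total at most
$8(16q\delta)^2/(q/8)=2^{14}q\delta^2$. Whether the outcome is switching depends
only on the first bit. So if a switching outcome exists, a switch has
conditional probability at least $1/4$. Summing over epochs, discarding the
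hidden states, and averaging over the clock gives
\[
\KL(\Q_0\|\Q_i)\le72q^2\delta^2+2^9q^3\delta^2(1+\nu T)
+2^{16}q\delta^2\,\E_{\Q_0}[M]~,
\]
which implies the claim.
\end{proof}

\subsection{Regret Lower Bound}

Next we show that exploiting disagreements recovers at most half of the
switching costs. Let $s(t)$ be the first round of the epoch containing $t$, and
let $T_i$ be the number of rounds $t$ with $X_{s(t)}=i$.

\begin{lemma}\label{lem:exploit}
$\E[R_c]\ge\E\big[\eps(T-T_\chi)+cM/2\big]$.
\end{lemma}

\begin{proof}
The action $X_{s(t)}$ is chosen before anything about its epoch is seen. Hence
$\E\sum_t\big(L_t(X_{s(t)})-L_t(\chi)\big)=\eps\,\E[T-T_\chi]$.

Let $H_u$ be the event that $u$ is the earliest round of its epoch with
$X_u\ne X_{s(u)}$. Condition on $\chi$, on the clock up to round $u$, on all
earlier epochs, and on the bit $L_u(X_{s(u)})$. These determine whether $H_u$
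occurs. The conditional probability that the epoch is not ordinary is at most
$2q/(1/4)=8q$. The number of rounds from $u$ to the end of the epoch is
independent of all this and of the epoch's type, and has mean at most $1/\nu$.
In an ordinary epoch both actions have the same loss. Therefore
\[
\E\sum_t\big(L_t(X_{s(t)})-L_t(X_t)\big)\le\frac{8q}\nu\sum_u\mathbb P(H_u)
\le\frac c2\,\E[M]~.
\]
The lemma follows because the best action in hindsight is at least as good as
$\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a second player who copies the first but never makes more than
$\lfloor\eps T/c\rfloor$ switches, and mark its quantities with primes. Either
the two players act identically, or $cM>\eps T$. In both cases
$\eps(T-T_\chi)+cM/2\ge\frac\eps2(T-T'_\chi)$.

Apply Lemma~\ref{lem:kl} to the second player. As $\eps=q^3$ and
$q^8T/c=2^{-32}$,
\[
\KL(\Q'_0\|\Q'_i)\le2^{16}q^5\big(1+17q^3T/c\big)\le2^{-4}+17\cdot2^{-16}<1/8~.
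\]
By Pinsker's inequality the total variation distance is at most $1/4$. Since
$T'_i$ is a function of the clock and the observations,
$\E_{\Q'_i}[T'_i]\le\E_{\Q'_0}[T'_i]+T/4$. Averaging over $i$ and using
$T'_1+T'_2=T$ gives $\E[T'_\chi]\le3T/4$. Lemma~\ref{lem:exploit} now yields
$\E[R_c]\ge\eps T/8=2^{-15}c^{3/8}T^{5/8}$.
\end{proof}

\section{Finite-State Processes}\label{sec:process}

The multi-scale random walk drifts on every time scale. We now show that an
$n$-state process has at most $n$ exceptional scales. Between two of them, it
behaves like a step function with few steps plus noise that averages out at the
usual square-root rate. Such hierarchies of scales are familiar from the theory
of metastability \citep{FW98}. We need a version that is uniform over all
chains, and prove it directly.

Throughout this section and the next, $J$ is a multiple of $n!$, $N\ge2$ is a
power of two, $JN\le T$ and $T\ge3$. Time is divided into \emph{cells} of $J$
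rounds and \emph{blocks} of $N$ cells. A bar denotes the mean of a vector's
entries.

\subsection{Anchors and Levels}

\begin{definition}[\emph{anchor set, escape rate}]
A set $\A$ of states is a $\gamma$-anchor set for a transition matrix $P$ if
$P(z,\A)\ge\gamma$ for every state $z$, and $P(a,a)\ge\gamma$ for every
$a\in\A$. Its escape rate is the maximum over $a\in\A$ of the probability that
the chain started at $a$ makes its next visit to $\A$ at a state other than $a$.
\end{definition}

\begin{lemma}\label{lem:anchors}
There is a $\gamma_n>0$ with the following property. For every transition matrix
$P$ on $[n]$ there is a factorization $N=\lambda_1\cdots\lambda_r$, with $r\le n$
and all $\lambda_i\ge2$, such that each $P^{J\lambda_1\cdots\lambda_{i-1}}$ has
a $\gamma_n$-anchor set with escape rate at most $8/(\gamma_n\lambda_i)$.
\end{lemma}

\begin{proof}
Choose $f:[n]\to[n]$ with $P^{J/n!}(z,f(z))\ge1/n$ for all $z$. The $n!$-fold
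iterate of $f$ fixes every point of its image. That image is therefore an
$n^{-n!}$-anchor set for $P^J$.

Now suppose that $\A$ is a $\gamma$-anchor set for a matrix $Q$, with escape
rate $\rho>0$ attained at $a$. Let $\lambda$ be the power of two in
$[4/(\gamma\rho),8/(\gamma\rho))$. We claim that $\A'=\A\setminus\{a\}$ is a
$\gamma'$-anchor set for $Q^\lambda$, where
$\gamma'=\frac12(\gamma/2)^{33/\gamma^2}$.

Started at $b\in\A$, the chain visits $\A\setminus\{b\}$ within $t$ steps with
probability at most $t\rho$. Also $Q^t(b,\A)\ge\gamma$. Hence
$Q^t(b,b)\ge\gamma/2$ for all $t\le t_0=\max\{1,\lfloor\gamma/(2\rho)\rfloor\}$,
where the case $t=1$ is part of the definition. Since $t_0\ge\gamma/(4\rho)$ and
return probabilities are supermultiplicative,
\begin{equation}\label{eq:return}
Q^t(b,b)\ge2\gamma'\qquad\text{for all }b\in\A\text{ and }0\le t\le\lambda~.
\end{equation}
From any start, let $\tau$ be the hitting time of $\A'$. Each step lands in $\A$
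with probability at least $\gamma$, and the expected number of visits to $a$
before $\tau$ is at most $1/\rho$. Thus $\gamma\,\E[\tau]\le1+1/\rho$, and so
$\E[\tau]\le\lambda/2$. Markov's inequality and \eqref{eq:return} give
$Q^\lambda(z,\A')\ge\gamma'$ for all $z$, proving the claim.

Apply the claim repeatedly, starting from $P^J$, to obtain
$\lambda_1,\lambda_2,\ldots$. Stop when the escape rate is zero or the product
would reach or exceed $N$, and choose the last factor so that the product equals
$N$. Each application removes a state, and a singleton has escape rate zero, so
there are at most $n$ factors. Let $\gamma_n$ be the result of applying
$\gamma\mapsto\gamma'$ to $n^{-n!}$ a total of $n$ times.
\end{proof}

Fix $K=C'_n\log T\ge3$, where $C'_n$ is large enough for the next lemma.

\begin{definition}[\emph{level set, regular vector}]
A level set is a nonempty set $\Lambda\subset[-1,1]$ of at most $n$ integer
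multiples of $1/T$. A vector $u\in[-1,1]^\lambda$ is $\Lambda$-regular if there
is a $\mu\in\Lambda^\lambda$, consisting of at most $K$ constant runs, such that
$\big|\sum_{j\in V}(u_j-\mu_j)\big|\le K\sqrt{|V|}$ for every interval $V$.
\end{definition}

\begin{lemma}\label{lem:regular}
Let $\lambda\le T$. Let $(u_j)$ be an $n$-state process whose transition matrix
has a $\gamma_n$-anchor set $\A$ with escape rate $\rho\le8/(\gamma_n\lambda)$.
There is a level set $\Lambda$ such that, from every initial state,
$u_{1:\lambda}$ is $\Lambda$-regular with probability at least $1-T^{-3n}$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time $j\ge1$ with $S_j\in\A$, so that
$\E_z[\tau]\le1/\gamma_n$ for all $z$. For $a\in\A$ and any state $z$, put
\[
\mu(a)=\frac{\E_a\sum_{j=1}^\tau u_j}{\E_a[\tau]}~,\qquad
f(a,z)=\E_z\sum_{j=1}^\tau\big(u_j-\mu(a)\big)~.
\]
Then $|f|\le2/\gamma_n$ and $f(a,a)=0$. Take any $a_0\in\A$, and let $a_j=S_j$
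if $S_j\in\A$ and $a_j=a_{j-1}$ otherwise. Conditioning on the first step in the
definition of $f$ shows that
\[
u_j-\mu(a_{j-1})+f(a_j,S_j)-f(a_{j-1},S_{j-1})
\]
is a martingale difference sequence. It is bounded by $6/\gamma_n$, and the
terms involving $f$ telescope. Let $\mu_j$ be $\mu(a_{j-1})$ rounded to a
multiple of $1/T$; the rounding changes any interval sum by at most $1$. For
large $C'_n$, Azuma's inequality and a union bound over at most $T^2$ intervals
give all the required inequalities, except with probability $\frac12T^{-3n}$.

After the first visit to $\A$, the anchor $a_j$ changes only through an escape.
So the number of runs is stochastically dominated by
$2+\mathrm{Bin}(\lambda,\rho)$. This exceeds $K$ with probability at most
$\exp(16/\gamma_n+2-K)$, which is at most $\frac12T^{-3n}$ for large $C'_n$.
\end{proof}

\subsection{Multi-scale Rounding}

We next write the mean of a vector as a sum of functions that are locally
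constant in most coordinates whenever the vector is regular. Fix a power of two
$\lambda\ge2$ and a level set $\Lambda$. Let $\pi_\lambda(v)=v$, and for powers
of two $m<\lambda$ let
\[
\pi_m(v)=\int_0^v\one\big\{\mathrm{dist}(z,\Lambda)>4K/\sqrt m\big\}\,dz~.
\]
Each $\pi_m$ is $1$-Lipschitz and satisfies $|\pi_m(v)-v|\le8nK/\sqrt m$. Also
$\pi_1=0$ on $[-1,1]$. Put $D=20nK$. For $m\in\{2,4,\ldots,\lambda\}$ and
$w\in[-1,1]^m$ with halves $w',w''$, define
\[
\varphi_m(w)=\frac{\sqrt m}{D}\Big(\pi_m(\bar w)
-\tfrac12\pi_{m/2}(\bar w')-\tfrac12\pi_{m/2}(\bar w'')\Big)~.
\]
For $u\in[-1,1]^\lambda$, cut $u$ into $\lambda/m$ consecutive \emph{windows}
$u_W$ of length $m$, and let $\Phi_m(u)$ be the average of $\varphi_m(u_W)$ over
the windows.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] $\bar u=\sum_m\frac{D}{\sqrt m}\Phi_m(u)$ for every $u\in[-1,1]^\lambda$.
\item[(b)] $\varphi_m$ and $\Phi_m$ take values in $[-1,1]$. With respect to the
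$\ell_1$ norm, they are Lipschitz with constants $1/\sqrt m$ and
$\sqrt m/\lambda$ respectively.
\item[(c)] Let $u$ be $\Lambda$-regular. Then the sequence
$(\varphi_m(u_W))_W$ has at most $2K$ constant runs. Moreover, all but at most
$K$ windows are \emph{stable}, meaning that $\varphi_m(w)=\varphi_m(u_W)$
whenever $\|w-u_W\|_1\le K\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (a) telescopes to $\pi_\lambda(\bar u)-\avg_j\pi_1(u_j)=\bar u$.

For (b), use $\bar w=(\bar w'+\bar w'')/2$. The bracket defining $\varphi_m$ is
then at most $8nK(1+\sqrt2)/\sqrt m\le D/\sqrt m$ in absolute value. It is also
$(2/m)$-Lipschitz, and $D\ge2$.

Part (c) is trivial for $m=\lambda$, when there is one window. Let $m<\lambda$.
The sequence $\mu$ is constant on all but at most $K$ windows. Suppose that it
equals $\mu_*$ on $W$, and that $\|w-u_W\|_1\le K\sqrt m$. Then $\bar w$ is
within $2K/\sqrt m$ of $\mu_*$, and $\bar w',\bar w''$ are within
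$(1+\sqrt2)K/\sqrt{m/2}$ of $\mu_*$. The maps $\pi_m$ and $\pi_{m/2}$ are
constant on these respective ranges, so $\varphi_m(w)$ depends only on $\mu_*$.
Both assertions follow.
\end{proof}

We apply this decomposition once for each factor in Lemma~\ref{lem:anchors}.

\begin{definition}[\emph{scheme, fit}]
A scheme consists of a factorization $N=\lambda_1\cdots\lambda_r$, with $r\le n$
and all $\lambda_i\ge2$, and a level set for every tuple $(m_1,\ldots,m_{i-1})$
with $i\in[r]$ and $m_l\in\{2,4,\ldots,\lambda_l\}$.

Given $x\in[0,1]^N$ and $\mathbf m=(m_1,\ldots,m_r)$, set $x^0=x$. At
\emph{stage} $i$, cut $x^{i-1}$ into consecutive \emph{groups} of length
$\lambda_i$ and apply $\Phi_{m_i}$ to each, using the level set of
$(m_1,\ldots,m_{i-1})$. The results form the vector $x^i$. The single entry of
$x^r$ is denoted $F_{\mathbf m}(x)$. The vector $x$ fits the scheme if, for
every $\mathbf m$, every group is regular with respect to its level set.
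\end{definition}

By Lemma~\ref{lem:round}(a), every scheme and every $x$, fitting or not, satisfy
\begin{equation}\label{eq:decomp}
\bar x=D^r\sum_{\mathbf m}\frac{F_{\mathbf m}(x)}{\sqrt{m_1\cdots m_r}}~.
\end{equation}
Let $\mathcal S$ be the set of schemes. There are $O_n(\log^nT)$ factorizations.
Each requires $O_n(\log^{n-1}T)$ level sets, and there are at most $(2T+1)^n$
choices for a level set. Hence $\log|\mathcal S|=O_n(\log^nT)$.

\begin{corollary}\label{cor:fit}
For every $[0,1]$-valued $n$-state process there is a scheme such that, in each
block, the vector of cell averages fits the scheme with probability at least
$1-1/T$.
\end{corollary}

\begin{proof}
Take the factorization of Lemma~\ref{lem:anchors}, and choose the level sets by
induction on the stage. Once the earlier choices are made, each entry of
$x^{i-1}$ is one fixed function of its own stretch of
$J\lambda_1\cdots\lambda_{i-1}$ rounds. These entries therefore form an
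$n$-state process with transition matrix $P^{J\lambda_1\cdots\lambda_{i-1}}$,
and Lemma~\ref{lem:regular} supplies the next level set. A block involves at
most $nT^n$ distinct groups, and $nT^n\cdot T^{-3n}\le1/T$.
\end{proof}

\section{A Matching Player}\label{sec:upper}

\subsection{Comparing Two Actions with One Switch}

Let $x,y\in[0,1]^N$ be the cell averages of two actions in a block. A
\emph{random cut} is drawn by choosing $B$ uniformly from $\{1,2,4,\ldots,N\}$
and then $j$ uniformly from $\{0,1,\ldots,B\}$. The player uses the first action
on the first $jN/B$ cells and the second action on the rest. It thus observes a
prefix of $x$ and the complementary suffix of $y$.

\begin{lemma}\label{lem:est}
There is a $\Gamma=O_n(\log^{5n+1}T)$ such that every scheme $\theta$ has an
estimator $\hat d_\theta$, computed from the random cut and these observations,
with the following properties. For all $x$ and $y$, we have
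$\E[\hat d_\theta]=\bar x-\bar y$ and $\hat d_\theta^{\,2}\le\Gamma$. If $x$
fits $\theta$, then for all $y$,
\[
\E[\hat d_\theta^{\,2}]\le\Gamma\big(N^{-1/2}+\Delta\big)~,
\qquad\text{where }\Delta=\tfrac1N\|x-y\|_2^2~.
\]
\end{lemma}

The proof treats each term of \eqref{eq:decomp} separately. Long windows make a
term small. Short windows make it insensitive to most coordinates. A cut at a
given scale benefits from the first effect below that scale and from the second
effect above it, and some scale always collects a factor $\sqrt N$.

\begin{proof}
\emph{Choosing the scale.} Fix $\mathbf m$, and let $s_i=\lambda_i/m_i$ be the
number of windows in a group of stage $i$. Choose $h\in[r]$ to maximize
$m_1\cdots m_h\,s_h\cdots s_r$. The values of this expression at $h=1$ and $h=r$
have product at least $N$. With $a=(m_1\cdots m_h)^{-1/2}$, maximality gives
\begin{equation}\label{eq:h}
\frac{a^2}{s_h\cdots s_r}\le N^{-1/2}~,\qquad
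m_{h+1}\cdots m_i\le s_h\cdots s_{i-1}\quad\text{for }h<i\le r~.
\end{equation}
Let $\xi\in[-1,1]^B$ list the values of $\varphi_{m_h}$ on all windows of
$x^{h-1}$, where $B=B(\mathbf m)=s_h\lambda_{h+1}\cdots\lambda_r$. Define $\zeta$
from $y$ in the same way. The entries $\xi_j$ and $\zeta_j$ depend only on the
$j$th stretch of $N/B$ cells. Multiplying the Lipschitz constants of
Lemma~\ref{lem:round}(b) shows that $a|\xi_j-\zeta_j|$ is at most the average of
$|x_t-y_t|$ over that stretch. Hence
\begin{equation}\label{eq:close}
a^2\avg_j(\xi_j-\zeta_j)^2\le\Delta~.
\end{equation}
Let $\Psi$ be the function on $[-1,1]^B$ that averages consecutive sets of $s_h$
entries, applies stages $h+1,\ldots,r$, and divides by $\sqrt{m_1\cdots m_r}$.
Then $\Psi(\xi)=F_{\mathbf m}(x)/\sqrt{m_1\cdots m_r}$, and likewise for $\zeta$
and $y$. By Lemma~\ref{lem:round}(b), $\Psi$ is $(a/B)$-Lipschitz in $\ell_1$.

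\emph{A telescoping sum.} The cut $(B,j)$ reveals
$\omega^j=(\xi_{1:j},\zeta_{j+1:B})$. For $j\in[B]$, let $\tilde\omega^j$ be
$\omega^j$ with its $j$th entry replaced by $\xi_{j-1}$, where $\xi_0=0$. Let
$\tilde\omega^0=\zeta$ and $\tilde\omega^{B+1}=\xi$. For $0\le j\le B$, both
$\tilde\omega^j$ and $\tilde\omega^{j+1}$ are functions of $\omega^j$. The cut
$(B,j)$ therefore reveals
\[
e_j=\Psi(\tilde\omega^{j+1})-\Psi(\tilde\omega^j)~.
\]
We have $\sum_{j=0}^Be_j=\Psi(\xi)-\Psi(\zeta)$. The two arguments differ in at
most two entries, so $|e_j|\le4/B$.

Put $\alpha_j=\Psi(\omega^j)-\Psi(\tilde\omega^j)$, so that $\alpha_0=0$ and
$|\alpha_j|\le2a/B$. Then $e_B=\alpha_B$, and for $j<B$,
\[
e_j=\alpha_j-\alpha_{j+1}+\Psi(\omega^{j+1})-\Psi(\omega^j)~.
\]
The last difference is at most $(a/B)|\xi_{j+1}-\zeta_{j+1}|$ in absolute value.
If $\beta$ is the fraction of $j\in[B]$ with $\alpha_j\ne0$, then
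\eqref{eq:close} gives
\begin{equation}\label{eq:energy}
B\sum_je_j^2\le24a^2\beta+3\Delta~.
\end{equation}

\emph{Few terms are nonzero.} Assume that $x$ fits $\theta$. Stability of a
window will always refer to its contents in the computation on $x$. Every window
of a stage $i>h$, and every group of a stage $i\ge h$, is computed from an
interval of the indices $j\in[B]$; we say that it lies above them.

For $h\le i\le r$, call $j$ \emph{$i$-exposed} if $\xi_j\ne\xi_{j-1}$ and none
of the windows above $j$ at stages $h+1,\ldots,i$ is stable. By
Lemma~\ref{lem:round}(c), at most $2K$ of the $s_h$ indices below a group of
stage $h$ are $h$-exposed. At each later stage $i$, at most $K$ of the $s_i$
windows of a group are unstable. By induction, below any group of stage $i$,
\begin{equation}\label{eq:exposed}
\text{the fraction of $i$-exposed indices is at most}\quad
\frac{2K^{i-h+1}}{s_h\cdots s_i}~.
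\end{equation}

Suppose that $\alpha_j\ne0$, so that $\xi_j\ne\xi_{j-1}$, and that $j$ is not
$r$-exposed. Let $i>h$ be the first stage at which the window $W$ above $j$ is
stable. Then $j$ is $(i-1)$-exposed. Let $V$ be the set of indices below $W$. We
claim that
\begin{equation}\label{eq:disturbed}
m_{h+1}\cdots m_i\;\avg_{l\in V}(\xi_l-\zeta_l)^2>1~.
\end{equation}
Indeed, the map from the entries in $V$ to the contents of $W$ is Lipschitz from
$\ell_1$ to $\ell_1$ with constant
\[
\frac{\sqrt{m_{h+1}\cdots m_{i-1}}}{s_h\lambda_{h+1}\cdots\lambda_{i-1}}
=\frac{\sqrt{m_i}\,\sqrt{m_{h+1}\cdots m_i}}{|V|}\le1~.
\]
On $V$, both $\omega^j$ and $\tilde\omega^j$ are within $\ell_1$ distance
$2+\sum_{l\in V}|\xi_l-\zeta_l|$ of $\xi$. If \eqref{eq:disturbed} failed, then
by Cauchy--Schwarz, replacing $\xi$ by either vector would move the contents of
$W$ by at most $2+\sqrt{m_i}\le K\sqrt{m_i}$. By stability, the two vectors
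would give the same value of $\varphi_{m_i}$ on $W$. They agree outside $V$, so
we would have $\alpha_j=0$. This proves the claim.

By Markov's inequality and \eqref{eq:close}, the fraction of windows of stage
$i$ that satisfy \eqref{eq:disturbed} is at most
$m_{h+1}\cdots m_i\,\Delta/a^2$. The indices below such a window are the union
of those below $m_i$ groups of stage $i-1$. So \eqref{eq:exposed} and then
\eqref{eq:h} give
\[
a^2\beta\le\frac{2K^ra^2}{s_h\cdots s_r}
+\sum_{i=h+1}^r2K^r\,\frac{m_{h+1}\cdots m_i}{s_h\cdots s_{i-1}}\,\Delta
\le2K^r\big(N^{-1/2}+r\Delta\big)~.
\]
With \eqref{eq:energy}, this yields
$B\sum_je_j^2\le51rK^r(N^{-1/2}+\Delta)$.

\emph{The estimator.} Write $e_j^{\mathbf m}$ for $e_j$, and let
$\ell=1+\log_2N$. On the random cut $(B,j)$, output
\[
\hat d_\theta=\ell\,(B+1)\,D^r\sum_{\mathbf m:\,B(\mathbf m)=B}e_j^{\mathbf m}~.
\]
This is unbiased by \eqref{eq:decomp}. There are at most $\ell^r$ tuples
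$\mathbf m$, so $|\hat d_\theta|\le8\ell^{r+1}D^r$. If $x$ fits $\theta$, then
by Cauchy--Schwarz,
\[
\E[\hat d_\theta^{\,2}]
\le\ell^{r+1}D^{2r}\sum_{\mathbf m}\big(B(\mathbf m)+1\big)\sum_j(e_j^{\mathbf m})^2
\le102\,r\,\ell^{2r+1}D^{2r}K^r\big(N^{-1/2}+\Delta\big)~.
\]
As $\ell$, $D$ and $K$ are $O_n(\log T)$ and $r\le n$, the lemma follows.
\end{proof}

\subsection{Regret Upper Bound}

Enlarge $\Gamma$ by a constant factor if necessary, so that
$\Gamma\ge1+\log|\mathcal S|$. The player, shown in Figure~\ref{fig:player},
combines Lemma~\ref{lem:est} with three known tools. It finds a suitable scheme
by exponential weights for the square loss \citep[Section~3.3]{CL06}, which is
possible because every scheme is unbiased. It chooses actions by mirror descent
with the log-barrier \citep{FLLST16}, whose divergence is
\[
\mathcal B(u,p)=\sum_i\Big(\frac{u(i)}{p(i)}-1-\log\frac{u(i)}{p(i)}\Big)~.
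\]
It cancels the term $\Delta$ with a simple form of the detours of \citet{Gan26}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} $n,k,T,J,N$. Set $\eta=1/(8\Gamma N)$ and let $p_1$ be uniform
on $[k]$.

\smallskip
For each complete block $b=1,2,\ldots$:
\begin{enumerate}
\item Draw actions $I$ and $I'$ independently from $p_b$.
\item With probability $1/N$, play a \emph{detour block}. In each cell, draw a
uniform round $s$ and play $I$ through round $s$. Finish the cell on $I'$ with
probability $L_s(I)$, and on $I$ otherwise. Set $\hat d_b=0$.
\item Otherwise, play a \emph{comparison block}. Play $I$ before a random cut
and $I'$ after it, and compute $\hat d_{\theta,b}$ for every
$\theta\in\mathcal S$. Let $\hat d_b$ be their average with weights proportional
to $\exp\big(-\sum_{b'}\hat d_{\theta,b'}^{\,2}/(2\Gamma)\big)$, where $b'$
ranges over the earlier comparison blocks with the same $I$.
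\item Set $\hat x_b(i)=\one\{i=I\}\,\hat d_b/p_b(I)$. Let $p_{b+1}$ minimize
$\eta\ip{p}{\hat x_b}+\mathcal B(p,p_b)$ over the simplex.
\end{enumerate}
On any remaining rounds, repeat the last action.
\end{minipage}}
\caption{The player's algorithm.}\label{fig:player}
\end{figure}

\begin{theorem}\label{thm:upper}
Against every $n$-state adversary, the player of Figure~\ref{fig:player} has
$\E[M]\le4T/(JN)$ and
\[
\E[R_0]\le O_n\big(kJN^2\log^{5n+2}T\big)+\frac{T}{N^{3/2}}+\frac{T}{JN}~.
\]
\end{theorem}

\begin{proof}
Let $H=JN$. A comparison block has at most $2$ switches and a detour block at
most $2N$, counting the switch on entry. This gives the bound on $\E[M]$.

Let $x_b(i)\in[0,1]^N$ be the cell averages of action $i$ in block $b$, and let
$\bar x_b\in[0,1]^k$ list their means. Put
\[
\Delta_b=\sum_{i,i'}p_b(i)\,p_b(i')\,\tfrac1N\|x_b(i)-x_b(i')\|_2^2~.
\]
Let $\E_b$ denote expectation given the entire loss table and the player's
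history before block $b$.

\emph{The loss incurred.} A comparison block has conditional expected loss
$H\ip{p_b}{\bar x_b}$. In a cell of a detour block, write $d_t=L_t(I)-L_t(I')$.
Since $I$ and $I'$ are exchangeable, the expected loss relative to staying on
$I$ is
\[
-\frac1J\sum_{s<t}\E_b[L_s(I)\,d_t]=-\frac1{2J}\sum_{s<t}\E_b[d_sd_t]
\le\frac14-\frac1{4J}\,\E_b\Big[\Big(\sum_td_t\Big)^2\Big]~.
\]
Over the $N$ cells this sums to at most $N/4-H\Delta_b/4$. Detour blocks have
probability $1/N$, so
\begin{equation}\label{eq:loss}
\E_b[\text{loss in block }b]\le H\ip{p_b}{\bar x_b}+\tfrac14-\tfrac14J\Delta_b~.
\end{equation}

\emph{The size of the estimates.} The function $z\mapsto e^{-z^2/(2\Gamma)}$ is
concave for $z^2\le\Gamma$. So each comparison block multiplies the total
unnormalized weight kept for action $I$ by at most
$\exp(-\hat d_b^{\,2}/(2\Gamma))$. Consequently, over the comparison blocks with
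$I=i$, every scheme $\theta$ satisfies
$\sum_b\hat d_b^{\,2}\le\sum_b\hat d_{\theta,b}^{\,2}+2\Gamma\log|\mathcal S|$.

For each $i$, use the scheme given by Corollary~\ref{cor:fit}. The expected
number of pairs $(b,i)$ for which $x_b(i)$ does not fit this scheme is at most
$k$. Lemma~\ref{lem:est}, applied with the loss table fixed, now gives
\begin{equation}\label{eq:second}
\E\sum_b\hat d_b^{\,2}\le\Gamma\Big(2k\log|\mathcal S|+k+\frac{T}{H\sqrt N}
+\E\sum_b\Delta_b\Big)~.
\end{equation}

\emph{Mirror descent.} Let $u$ be a point in the interior of the simplex. The
minimizer $p_{b+1}$ is also interior, and its optimality condition gives
\[
\eta\ip{p_{b+1}-u}{\hat x_b}
=\mathcal B(u,p_b)-\mathcal B(u,p_{b+1})-\mathcal B(p_{b+1},p_b)~.
\]
The supremum of $\eta\ip{p_b-p}{\hat x_b}-\mathcal B(p,p_b)$ over all positive
vectors $p$ is $\eta\hat d_b-\log(1+\eta\hat d_b)$. This is at most
$\eta^2\hat d_b^{\,2}$, since $\eta|\hat d_b|\le1/2$. Adding and summing over
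$b$,
\[
\sum_b\ip{p_b-u}{\hat x_b}\le\frac{\mathcal B(u,p_1)}\eta+\eta\sum_b\hat d_b^{\,2}~.
\]
Let $u$ mix the best action in hindsight, with weight $1-1/T$, and $p_1$, with
weight $1/T$. Then $u$ is a function of the loss table, and
$\mathcal B(u,p_1)\le k\log T$. The weights on the schemes do not depend on the
current cut, so $\hat d_b$ is unbiased in a comparison block. Hence
$\E_b\ip{p_b-u}{\hat x_b}=(1-1/N)\ip{p_b-u}{\bar x_b}$. Using $1-1/N\ge1/2$,
\eqref{eq:second}, and $2H\eta\Gamma=J/4$, we obtain
\[
H\,\E\sum_b\ip{p_b-u}{\bar x_b}\le16k\Gamma JN^2\log T+\frac{kJ\Gamma}2
+\frac{T}{4N^{3/2}}+\frac J4\,\E\sum_b\Delta_b~.
\]
The last term cancels against the sum of \eqref{eq:loss} over blocks. Replacing
$u$ by the best action costs at most $1$, and the final incomplete block costs
at most $H$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We argue for any $c\in[1,T]$; the theorem is the case $c=1$.

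For $k=2$, Theorem~\ref{thm:lower} gives the lower bound for one of the two
values of $\chi$. For larger $k$, make the extra actions copies of action $2$.
Any player for this game can be simulated with two actions, with the same losses
and no more switches.

For the upper bound, let $z=ck(\log T)^{5n+2}$. If $T/z<(4\cdot n!)^4$, a player
who never switches has regret at most $T=O_n(z^{3/8}T^{5/8})$. Otherwise, let
$N$ be the largest power of two not exceeding $(T/z)^{1/4}$, and let
$J=n!\,\lceil c\sqrt N\rceil$. Then $N\ge2\cdot n!$ and $JN\le cN^4\le T$.
Theorem~\ref{thm:upper} gives
\[
\E[R_c]=\E[R_0]+c\,\E[M]=O_n\big(zN^{5/2}+TN^{-3/2}\big)=O_n\big(z^{3/8}T^{5/8}\big)~.
\]
Finally, $\frac38(5n+2)\le2n+1$.
\end{proof}

\section{Extensions and Implications}\label{sec:ext}

In this section $n\ge4$ and $k\ge2$ are constants.

\subsection{Larger Switching Costs}

The preceding proof established the following statement. For arbitrary losses,
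the corresponding rate is $\widetilde\Theta(c^{1/3}T^{2/3})$ \citep{DDKP14}.

\begin{theorem}
For $1\le c\le T$, the minimax value of $\E[R_c]$ against $n$-state adversaries
is $\widetilde\Theta(c^{3/8}T^{5/8})$.
\end{theorem}

\subsection{Regret with a Limited Number of Switches}

Suppose that switches are free but their number is limited to $S$. Against
arbitrary losses the optimal regret is $\widetilde\Theta(T/\sqrt S)$
\citep{DDKP14,AT18}. Against finite-state losses, the regret falls faster with
$S$.

\begin{theorem}
Let $1\le S\le2^{-16}T^{5/8}$. Among players with $\E[M]\le S$ against every
$n$-state adversary, the minimax value of $\E[R_0]$ is
$\widetilde\Theta(T/S^{3/5})$.
\end{theorem}

\begin{proof}
Let $c=T(2^{16}S)^{-8/5}$, which lies in $[1,T]$. Then
$cS=2^{-16}c^{3/8}T^{5/8}$, and Theorem~\ref{thm:lower} gives
$\E[R_0]\ge2cS-cS=\Omega(T/S^{3/5})$.

For the upper bound we may assume that $S\ge5\cdot n!$, since otherwise it is
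enough never to switch. Let $N$ be the largest power of two not exceeding
$S^{2/5}$, and let $J=n!\,\lceil4T/(SN)\rceil$. Since $SN\le T$, we have
$4T/S\le JN\le5\cdot n!\,T/S\le T$. Theorem~\ref{thm:upper} gives $\E[M]\le S$
and $\E[R_0]=\widetilde O(TN/S+TN^{-3/2}+S)=\widetilde O(T/S^{3/5})$.
\end{proof}

\section{Summary}

We showed that bandits with switching costs have minimax regret
$\widetilde\Theta(T^{5/8})$ when the losses come from a hidden Markov model with
a fixed number $n\ge4$ of states per action. One eight-state chain attains this
exponent, and no chain of bounded size exceeds it. The $T^{2/3}$ lower bound of
\citet{DDKP14} therefore needs an adversary with unboundedly many states,
although a polynomial separation between bandit and full feedback does not. We
have not determined the rate for two or three states per action, the optimal
dependence on $k$, or how quickly $n$ must grow with $T$ before the exponent
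rises. Our player runs in quasi-polynomial time for fixed $n$, and it would be
interesting to make it polynomial.

\end{document}
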